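# Regional Quantile Selection Without the Winsorizing Oracle: Sharp Limits for Testing and FDR Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Winsorizing a response at two of its true conditional quantiles makes model-X knockoffs valid for the quantile region between them. We determine what can be discovered when the covariate law is known but these quantiles are not. An explicit index divides all alternatives into two classes. Against the first, no valid test has power above its level at any sample size. Against the second, a single valid test is consistent. In location models the dividing line is a fixed effect size $\delta^*$, equal to 0.97 standard deviations for normal noise and the region $[0.7,0.9]$. We then characterize all limiting distributions of selections with false discovery rate (FDR) control, and show that the entire active set can be recoverable although none of its members is testable. With independent Gaussian covariates, the detection boundary for one coefficient is $\delta^*/\sqrt{8\log n}$. A slowly growing number of equal coefficients can be recovered at FDR level $q$ once their Euclidean norm exceeds $\delta^*/\sqrt{8q\log n}$. Both constants are sharp. Under an explicit condition on the region, they remain sharp within the ultrahigh-dimensional sparse linear model.

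## 1 Introduction

In cancer genomics, a molecular feature may matter only for part of the distribution of an outcome. Lee, Zhang, Hong and Weng (2025) search about 11,500 CpG sites for those that affect the low, middle or high quantiles of LINE-1 activity. A site is inactive for a region $\Delta=[a,b]$ if it changes no conditional quantile with level in $\Delta$, even if it changes the others.

This null hypothesis is weaker than conditional independence, so the guarantee for model-X knockoffs (Candès et al., 2018) does not cover it. Lee et al. observe that the two hypotheses coincide after the response is winsorized at its conditional quantiles of levels $a$ and $b$. Their procedure, StaRQR-K, estimates these cut-offs, and its FDR is assessed by simulation. The attraction of the model-X framework, however, is that validity requires no knowledge of the response model. This raises a question: if validity may not rest on knowing the cut-offs, which regional effects can still be discovered?

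Earlier work suggests two opposite answers. With an unknown covariate law, conditional independence is untestable (Shah and Peters, 2020). With a known law it is testable, effects on the conditional mean can be inferred under moment conditions (Zhang and Janson, 2020), and a linear regression coefficient can be tested at the root-$n$ rate without sparsity (Bradic, Fan and Zhu, 2022). Available tests over quantile regions need more structure. For example, Jacobson, Ham and Sherwood (2026) assume smooth densities, sufficiently large nuisance coefficients and sparsity below $\sqrt{n/\log p}$. The closest assumption-free result is that of Medarametla and Candès (2021), who show that confidence intervals for a conditional quantile exist but cannot shrink to a point. They use the fact that the position of a quantile forces probability mass to lie on either side of it, and this fact also underlies the outer terms of our index. Abstractly, testability is governed by convex hulls, as in the Kraft–Le Cam theorem and its completion by Larsson, Ruf and Ramdas (2026). To our knowledge, the hull of the regional null and its consequences for selection have not been determined.

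This paper makes four contributions. First, we give a necessary and sufficient condition for a regional effect to be detectable. Second, we characterize what FDR-controlling procedures can achieve, and exhibit full power in problems where every valid individual $p$-value is powerless. Third, for Gaussian covariates we find sharp boundaries and attain them with a procedure that is valid in finite samples. Fourth, we show that the lower bounds persist under the linearity and sparsity assumptions of Lee et al.

Section 2 presents the results, Section 3 evaluates the constants, and Section 4 concludes. All proofs are in Section 5.

Throughout, $\Phi$ and $\phi$ are the standard normal distribution function and density, and $\bar\Phi=1-\Phi$. For $T\subseteq\{1,\dots,p\}$, the subvectors of $\mathbf x$ inside and outside $T$ are $\mathbf x_T$ and $\mathbf x_{-T}$. We write $|\cdot|_2$ for the Euclidean norm, and $\vee$ and $\wedge$ for maximum and minimum. The symbol $\omega$ denotes an arbitrary, possibly randomized, statistic with values in $[0,1]$.

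## 2 Detection and FDR Control for Regional Quantile Effects

Fix $\Delta=[a,b]$ with $0<a<b<1$. We observe $n$ independent copies of $(\mathbf x,y)\in\mathbb R^p\times\mathbb R$, and the law $P_{\mathbf x}$ is known. Let $\mathcal P$ contain all joint laws with this marginal under which $y$ has a conditional density $f(\cdot|\mathbf x)$. Write $F(\cdot|\mathbf x)$ and $Q_{y|\mathbf x}$ for the conditional distribution and quantile functions. The regional null for a set $T$ is

$$
H_T=\{P\in\mathcal P:\ Q_{y|\mathbf x}(\tau)\text{ is a.s. a function of }\mathbf x_{-T}\text{ for each }\tau\in\Delta\}.
$$

The active set is $\mathcal M=\{j:P\notin H_{\{j\}}\}$. Lee et al. consider the submodel

$$
Q_{y|\mathbf x}(\tau)=\alpha^*(\tau)+\mathbf x^T\boldsymbol\beta^*(\tau),\qquad \tau\in\Delta, \tag{1}
$$

with $|\mathcal M|\le n$. We return to it in Section 2.4.

A test has level $\alpha$ if its rejection probability is at most $\alpha$ throughout $H_T$. A selection $\hat S$ is *valid* if, for every $P\in\mathcal P$,

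$$
\mathrm{FDR}=\mathbb E_P\frac{|\hat S\setminus\mathcal M|}{|\hat S|\vee1}\le q .
$$

### 2.1 An Exact Criterion for Detectability

Fix $T$ and put $\mathbf z=\mathbf x_{-T}$. Taking essential infima over the law of $\mathbf x_T$ given $\mathbf z$, define

$$
A_{\mathbf z}(t)=\operatorname{ess\,inf}F(t|\mathbf x),\qquad
B_{\mathbf z}(t)=\operatorname{ess\,inf}\{1-F(t|\mathbf x)\},\qquad
\underline f_{\mathbf z}(t)=\operatorname{ess\,inf}f(t|\mathbf x),
$$

and

$$
\kappa_T(\mathbf z)=\inf_{r\le t}\left\{\frac{A_{\mathbf z}(r)}{b}+\frac1{b-a}\int_r^t\underline f_{\mathbf z}(y)\,dy+\frac{B_{\mathbf z}(t)}{1-a}\right\}. \tag{2}
$$

**Definition 1.** The set $T$ is *hidden* under $P$ if $\kappa_T(\mathbf z)\ge1$ almost surely.

**Theorem 1.** *Suppose the law of $\mathbf x_{-T}$ has no atoms.*

*(i) If $T$ is hidden under $P$, then for every $n$ and every $\omega$,*

$$
\mathbb E_P\,\omega\le\sup_{P'\in H_T}\mathbb E_{P'}\,\omega .
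$$

*In particular, no level-$\alpha$ test has power above $\alpha$.*

*(ii) Let $\log(1/\alpha_n)=o(n)$. There are tests of level $\alpha_n$, constructed from $P_{\mathbf x}$, $T$ and $\Delta$ alone, whose power tends to one at every $P\in\mathcal P$ under which $T$ is not hidden.*

The proof is in Section 5.1. The idea behind part (i) is that a null law may move the quantile region erratically with $\mathbf z$. In a finite sample this movement looks like noise. The two tails, which may depend on $\mathbf x_T$, then supply the apparent effect. The index records exactly how much they can supply, and in location models it reduces to a single effect size.

**Proposition 1.** *Let $y=\mu(\mathbf x)+\varepsilon$, where $\varepsilon$ is independent of $\mathbf x$ and has distribution function $F$ with a positive log-concave density $f$. Define*

$$
\delta^*=\inf_{0<u<1}\left\{F^{-1}\big(a+(1-a)u\big)-F^{-1}(bu)\right\}. \tag{3}
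$$

*Then $\delta^*>0$. The set $T$ is hidden if and only if, for almost every $\mathbf z$, the conditional essential supremum and infimum of $\mu(\mathbf x)$ differ by at most $\delta^*$.*

### 2.2 FDR Control When No Variable Is Testable

Consider selection from a fixed candidate set $J$, with $p$ and $P_{\mathbf x}$ fixed. We impose two conditions.

**Condition 1 (No deterministic relations).** $P_{\mathbf x}$ and the product of its marginals have the same null sets.

**Condition 2 (Continuous adjustment).** The law of $\mathbf x_{-J}$ has no atoms.

Condition 1 ensures that individually inactive variables are jointly inactive. Condition 2 holds if one continuous covariate is adjusted for without being a candidate.

Let $\mathcal H(P)$ be the family of hidden subsets of $J$. For any family $\mathcal H$ of subsets of $J$, let $\Pi(\mathcal H)$ be the polytope of probability distributions $\pi$ on subsets of $J$ satisfying

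$$
\sum_{S\subseteq J}\pi(S)\frac{|S\cap T|}{|S|\vee1}\le q\qquad\text{for all }T\in\mathcal H .
$$

**Theorem 2.** *Assume Conditions 1 and 2.*

*(i) For every $n$ and $P$, the law of a valid selection $\hat S\subseteq J$ belongs to $\Pi(\mathcal H(P))$.*

*(ii) Choose any $\pi_{\mathcal H}\in\Pi(\mathcal H)$ for each family $\mathcal H$. There is one sequence of selections, valid at every $n$, whose law converges to $\pi_{\mathcal H(P)}$ under every $P\in\mathcal P$.*

The best limiting power is therefore the value of a finite linear program. The passage from intersection tests to selections follows the logic of closed testing (Goeman and Solari, 2011; Xu et al., 2025), and Theorem 1 identifies the constraints. A union of hidden sets need not be hidden, which has the following consequence.

**Corollary 1.** *Assume Conditions 1 and 2, and let each candidate have essential infimum 0 and essential supremum 1. In Proposition 1, take $\mu(\mathbf x)=\mathbf x_J^T\boldsymbol\beta$, with $k\ge1$ nonzero coefficients of common magnitude $\beta_0\le\delta^*$. Put $m=k\wedge\lfloor\delta^*/\beta_0\rfloor$.*

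*(i) Every level-$\alpha$ test of a single candidate has power at most $\alpha$, for every $n$.*

*(ii) Every valid selection has power $\mathbb E|\hat S\cap\mathcal M|/k\le1\wedge(qk/m)$. One valid procedure, not depending on $\boldsymbol\beta$ or $F$, attains this bound in the limit. If $k\ge m/q$, it satisfies $\mathbb P(\hat S=\mathcal M)\to1$.*

The Benjamini–Hochberg procedure selects only variables with $p$-value at most $q$. Hence its power here is at most $q$ for every choice of valid $p$-values, while the optimal power can be one. This differs from the familiar situation in which strong discoveries carry weak ones along (Finner and Roters, 2001), because here no variable is individually detectable.

### 2.3 A Certification Algorithm and Sharp Boundaries for Gaussian Covariates

We now allow $p$ and the coefficients to vary with $n$, and all variables are candidates. Let $\mathbf x\sim N(\mathbf 0,\Sigma)$, with $\Sigma$ known and positive definite. Since the covariates are unbounded, Proposition 1 suggests comparing the observations with the most extreme fitted effects. Algorithm 1 does this to certify a list proposed by any method, including StaRQR-K.

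**Algorithm 1 (Certification of a proposed list).**

1. Use $\lfloor n/2\rfloor$ observations to obtain a list $S$ and a vector $\hat{\boldsymbol\beta}$. If $S=\emptyset$, return it. Otherwise define $\nu$ by $\bar\Phi(\nu)=\frac12\wedge(|S|\log^2n/n)$.

2. For each $T\subseteq S$, compute $\hat\mu_T=\mathbb E(\mathbf x^T\hat{\boldsymbol\beta}|\mathbf x_{-T})$ and $\hat V(T)=\operatorname{Var}(\mathbf x^T\hat{\boldsymbol\beta}|\mathbf x_{-T})$, treating $\hat{\boldsymbol\beta}$ as fixed. If $\hat V(T)=0$, do not reject $T$. Otherwise use the remaining observations as follows.

   (a) Compute $u=(\mathbf x^T\hat{\boldsymbol\beta}-\hat\mu_T)/\hat V(T)^{1/2}$, and form the groups $\{u>\nu\}$ and $\{u<-\nu\}$. Let $N_\pm$ be their sizes and $\hat F_\pm$ their empirical distribution functions of $y-\hat\mu_T$.

   (b) Put $e_\pm=\{\log(2n)/(2N_\pm)\}^{1/2}$. Reject $T$ if both groups are nonempty and
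   $$
   \inf_t\left\{\frac{\hat F_+(t)+e_+}{b}+\frac{1-\hat F_-(t)+e_-}{1-a}\right\}<1 .
   $$

3. Let $d$ be the largest size of a subset of $S$ that is not rejected. Return $S$ with probability
   $$
   \frac{q}{q+1/n}\left(1\wedge\frac{q|S|}{d}\right),
   $$
   where the second factor is one if $d=0$. Otherwise return $\emptyset$.

The next two conditions describe the alternatives at which we study power. Validity does not require them.

**Condition 3 (Linear alternative).** Under $P$, $y=\mathbf x^T\boldsymbol\beta+\varepsilon$, with a fixed noise law as in Proposition 1. We write $V(T)=\operatorname{Var}(\mathbf x^T\boldsymbol\beta|\mathbf x_{-T})$.

**Condition 4 (First-stage accuracy).** We have $|\Sigma^{1/2}(\hat{\boldsymbol\beta}-\boldsymbol\beta)|_2^2=o_P(1/\log n)$. Also, $\mathbb P(|S|\le\bar k)\to1$ for a sequence $1\le\bar k\le n^{1-c_0}$, where $c_0>0$ is fixed.

**Theorem 3.** *Let $\mathbf x\sim N(\mathbf 0,\Sigma)$.*

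*(i) For every $n\ge2$ and every first stage, each test in Step 2 has level $1/n$, and Algorithm 1 is valid.*

*(ii) Assume Conditions 3 and 4, and fix $\epsilon>0$. With probability tending to one, Step 2 rejects every $T\subseteq S$ for which $8V(T)\log(n/\bar k)\ge(1+\epsilon)\delta^{*2}$.*

*(iii) Under Condition 3, for every $n$, every $\omega$ and every proper subset $T$ of $\{1,\dots,p\}$,*

$$
\mathbb E_P\,\omega\le\sup_{P'\in H_T}\mathbb E_{P'}\,\omega+2n\,\bar\Phi\left(\frac{\delta^*}{2\sqrt{V(T)}}\right).
$$

*The last term tends to zero if $8V(T)\log n\le\delta^{*2}$.*

Taking $S=\{j\}$ and $\Sigma=I$ gives the sharp detection boundary $|\beta_j|=\delta^*/\sqrt{8\log n}$. Selection can succeed far below this boundary.

**Corollary 2.** *Assume Condition 3 with $\Sigma=I$ and standard normal noise. Let $\boldsymbol\beta$ have $k<p$ nonzero entries of equal magnitude, where*

$$
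k\to\infty,\quad \log k=o(\log n),\quad k\log p\log n=o(n),\quad \frac{8|\boldsymbol\beta|_2^2\log n}{\delta^{*2}}\to c\in(0,\infty).
$$

*Every level-$\alpha$ test of an active variable has power at most $\alpha+o(1)$. The largest limiting value of $\mathbb P(\hat S=\mathcal M)$ among valid selections is*

$$
1\wedge\{q(1\vee c)\},
$$

*and Algorithm 1 attains it. In particular, exact recovery is possible if and only if $c\ge1/q$.*

### 2.4 The Lower Bounds in the Sparse Linear Model

The null laws behind Theorem 1 are highly nonlinear, so one might expect (1) to remove the obstruction. In ultrahigh dimensions it does not. Let $\mathcal L_s\subset\mathcal P$ consist of the laws satisfying (1) with at most $s$ active variables. No smoothness or minimum signal condition is imposed.

For standard normal noise, let $u_*$ be the minimizer in (3), and put

$$
v_*=\Phi^{-1}(u_*),\quad r_*=\Phi^{-1}(bu_*),\quad t_*=r_*+\delta^*,\quad \sigma_*=\frac{b\,\phi(v_*)}{\phi(r_*)} .
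$$

The proof of Lemma 3 shows that $u_*$ exists, that it is unique, and that $\sigma_*<1$. Define

$$
C(\Delta)=\frac{b-a}{\sigma_*}\exp\left\{\frac{(t_*-\sigma_*v_*)^2\vee(r_*-\sigma_*v_*)^2}{2(1-\sigma_*^2)}\right\}. \tag{4}
$$

**Theorem 4.** *There is a constant $\delta_0>0$ depending only on $\Delta$, equal to $\delta^*$ whenever $C(\Delta)\le1$, with the following property. Assume Condition 3 with $\Sigma=I$, standard normal noise and $k\ge1$ active variables. Suppose that*

$$
2k\le s\le n,\qquad s\log(p/s^2)/n\to\infty .
$$

*If $T\subseteq\mathcal M$ and $\limsup 8|\boldsymbol\beta_T|_2^2\log n<\delta_0^2$, then, uniformly in $\omega$,*

$$
\mathbb E_P\,\omega\le\sup_{P'\in H_T\cap\mathcal L_s}\mathbb E_{P'}\,\omega+o(1).
$$

*Consequently, for such $s$ and $C(\Delta)\le1$, Corollary 2 is unchanged when level and FDR control are required only over $\mathcal L_s$.*

Under the assumption $|\mathcal M|\le n$ of Lee et al., the growth condition is simply $p/n^2\to\infty$. The theorem applies to every way of estimating the cut-offs. For instance, suppose a procedure recovers $\mathcal M$ with probability tending to one at a signal with $\limsup8|\boldsymbol\beta|_2^2\log n<\delta_0^2$. Taking $T=\mathcal M$ and $\omega=|\hat S\cap T|/(|\hat S|\vee1)$ shows that its worst-case FDR over $\mathcal L_s$ tends to one.

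## 3 Numerical Illustration

Table 1 evaluates (3) and (4) for standard normal noise and all regions used by Lee et al. No simulation is involved. The condition $C(\Delta)\le1$ holds in each case.

**Table 1.** Thresholds for standard normal noise.

| Region $\Delta$ | $u_*$ | $\delta^*$ | $\sigma_*$ | $C(\Delta)$ |
|---|---|---|---|---|
| $[0.05,0.95]$ | 0.500 | 0.125 | 0.952 | 0.97 |
| $[0.70,0.90]$ | 0.824 | 0.970 | 0.720 | 0.71 |
| $[0.05,0.35]$ | 0.125 | 0.750 | 0.777 | 0.89 |
| $[0.35,0.65]$ | 0.500 | 0.908 | 0.720 | 0.52 |
| $[0.65,0.95]$ | 0.875 | 0.750 | 0.777 | 0.89 |

Take $\Delta=[0.7,0.9]$ and $q=0.2$. In Corollary 1, suppose ten methylation levels ranging over $[0,1]$ each have coefficient 0.4. None of them can be detected individually at any sample size. However, $m=2$, so a valid selection returns exactly these ten with probability tending to one.

Next take independent standard normal covariates, one of which has coefficient 0.05. A correlation test of conditional independence at level 0.05 reaches 80% power with roughly 3,200 observations. By Theorem 3(iii), every level-0.05 test of the regional null has power below 0.051 for all $n\le10^{18}$.

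## 4 Concluding Remarks

Knowledge of the covariate law replaces the winsorizing oracle only above an explicit effect size. Below that size, the data can still show that a group of variables cannot all be inactive, and this evidence suffices for FDR control. A valid regional discovery list should therefore be read as a collective statement.

Several questions remain open. For lists of size $n^\gamma$ with $0<\gamma<1$, the bounds in Theorem 3 match in order but not in constant. We have not found the sharp constant in the linear model when $C(\Delta)>1$, and Theorem 4 does not address classes with $s\log p=O(n)$. Finally, Algorithm 1 can take time exponential in the list size, and we do not know whether this is avoidable.

## 5 Supplementary Materials

Two definitions are used throughout. A distribution function $G$ with density $g$ is a *core* of a distribution function $F$ with density $f$ if

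$$
bG\le F,\qquad (1-a)(1-G)\le1-F,\qquad (b-a)g\le f\ \text{ a.e.} \tag{5}
$$

A law in $\mathcal P$ is a *window law* with center $w(\mathbf z)$ if, for some constant $\eta>0$, the conditional law of $y$ has mass $a$ below $w-\eta$, mass $1-b$ above $w+\eta$, and mass $b-a$ spread uniformly between these points.

### 5.1 Proof of Theorem 1

The functions $A_{\mathbf z}$ and $B_{\mathbf z}$ are essential infima of continuous functions, and hence are upper semicontinuous. The infima over $r$ and $t$ in (2) and in Lemma 1 can therefore be restricted to countable dense sets. This gives the required measurability.

*Part (i).* By Lemma 1, there is a core $G_{\mathbf z}$ of $F(\cdot|\mathbf x)$ depending only on $\mathbf z$. Put $R_{\mathbf x}=F(\cdot|\mathbf x)-(b-a)G_{\mathbf z}$. By (5), this function is continuous and nondecreasing, has total increase $a+1-b$, and satisfies

$$
aG_{\mathbf z}\le R_{\mathbf x}\le a+(1-b)G_{\mathbf z}.
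$$

For $v\in(0,1)$, use left-continuous inverses to define

$$
w=G_{\mathbf z}^{-1}(v),\qquad y_-=R_{\mathbf x}^{-1}(av),\qquad y_+=R_{\mathbf x}^{-1}\big(a+(1-b)v\big).
$$

The preceding inequalities give $y_-\le w\le y_+$. For $\eta>0$, let

$$
K_v(\cdot|\mathbf x)=a\,\mathrm{Unif}[y_--2\eta,y_--\eta]+(b-a)\,\mathrm{Unif}[w-\eta,w+\eta]+(1-b)\,\mathrm{Unif}[y_++\eta,y_++2\eta].
$$

If $v$ is uniform, then $w$ has law $G_{\mathbf z}$. The laws of $y_-$ and $y_+$, weighted by $a$ and $1-b$, add up to $dR_{\mathbf x}$. The three weighted laws are thus absolutely continuous and sum to $dF(\cdot|\mathbf x)$.

Let $P_\eta$ have conditional law $\int_0^1K_v\,dv$. Continuity of translations in $L^1$ and dominated convergence give $\mathrm{TV}(P_\eta,P)\to0$ as $\eta\to0$.

Since $\mathbf z$ has no atoms, its space can be partitioned into $N$ cells of equal probability. Draw independent uniforms $v_1,\dots,v_N$, and use the kernel $K_{v_l}$ on cell $l$. Every realization is a window law. With probability at least $1-n^2/N$, the observations fall in distinct cells. For such covariates, averaging over the uniforms makes the responses independent with conditional law $\int K_v\,dv$. Lemma 2 now gives

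$$
\mathbb E_P\,\omega\le\sup_{H_T}\mathbb E\,\omega+n^2/N+n\,\mathrm{TV}(P_\eta,P).
$$

Let $N\to\infty$ and $\eta\to0$.

*Part (ii).* Suppose $T$ is not hidden under $P$. We first construct a bounded function $\psi\ge0$ such that

$$
\mathbb E_P\psi<1\le\inf_{H_T}\mathbb E\psi . \tag{6}
$$

There are rationals $r<t$, a number $\epsilon>0$, and a set $E$ of values of $\mathbf z$ with positive probability on which the expression in braces in (2) is at most $1-\epsilon$. For $\epsilon'>0$ and each fixed real $y$, consider the sets of covariates

$$
\{F(r|\mathbf x)\le A_{\mathbf z}(r)+\epsilon'\},\quad
\{f(y|\mathbf x)\le\underline f_{\mathbf z}(y)+\epsilon'\},\quad
\{1-F(t|\mathbf x)\le B_{\mathbf z}(t)+\epsilon'\}.
$$

Each has positive conditional probability given $\mathbf z$. Define $h_1(\mathbf x)$, $h_2(\mathbf x,y)$ and $h_3(\mathbf x)$ as the respective indicators divided by these probabilities. Whenever the probability is below $1/L$, use the constant 1 instead. Set $\psi=1$ off $E$, and on $E$ set

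$$
\psi=\frac{h_1\mathbf 1(y\le r)}b+\frac{h_2\mathbf 1(r<y\le t)}{b-a}+\frac{h_3\mathbf 1(y>t)}{1-a}.
$$

Each weight integrates to one over $\mathbf x_T$ given $\mathbf z$, and this property involves only $P_{\mathbf x}$. Under any law in $\mathcal P$, therefore, $\mathbb E(\psi|\mathbf z)$ is at least that law's index on $E$. Lemma 1 then gives the right side of (6). Under $P$, dominated convergence gives

$$
\limsup_{L\to\infty}\mathbb E_P\psi\le1-\mathbb P(E)\left[\epsilon-\epsilon'\left\{\frac1b+\frac{t-r}{b-a}+\frac1{1-a}\right\}\right].
$$

A small $\epsilon'$ and a large $L$ give the left side of (6).

It remains to remove the dependence on $P$. For each integer $K$, consider all functions $0\le\psi\le K$ with $\inf_{H_T}\mathbb E\psi\ge1$. Choose a countable subset that is dense among them in $L^1(P_{\mathbf x}\otimes N(0,1))$. Enumerate the union of these subsets as $\psi_1,\psi_2,\dots$, with bounds $K_1,K_2,\dots$. Every $P\in\mathcal P$ is absolutely continuous with respect to $P_{\mathbf x}\otimes N(0,1)$. Hence, if $T$ is not hidden, (6) and bounded convergence give $\mathbb E_P\psi_l<1$ for some $l$.

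Reject when, for some $l$,

$$
\frac1n\sum_{i=1}^n\psi_l(\mathbf x_i,y_i)<1-K_l\sqrt{\frac{\log(2^l/\alpha_n)}{2n}} .
$$

Hoeffding's inequality and a union bound give level $\alpha_n$. The law of large numbers gives consistency. ∎

**Lemma 1.** *The set $T$ is hidden if and only if there is a measurable family $G_{\mathbf z}$ that is a core of $F(\cdot|\mathbf x)$ for almost every $\mathbf x$. Such a family exists under every law in $H_T$.*

*Proof.* Given such a family, (5) and Fubini's theorem bound the expression in (2) below by

$$
G_{\mathbf z}(r)+\{G_{\mathbf z}(t)-G_{\mathbf z}(r)\}+\{1-G_{\mathbf z}(t)\}=1.
$$

Conversely, fix $\mathbf z$ with $\kappa_T(\mathbf z)\ge1$ and suppress it from the notation. Define

$$
G(t)=1\wedge\inf_{r\le t}\left\{\frac{A(r)}b+\frac1{b-a}\int_r^t\underline f\right\}.
$$

For $t<t'$, we claim that

$$
0\le G(t')-G(t)\le\frac1{b-a}\int_t^{t'}\underline f .
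$$

The upper bound follows by using the same $r$ at both points. For the lower bound, the expression for any $r\le t$ increases when $t$ is replaced by $t'$, and any $r\in(t,t']$ gives a value of at least $A(t)/b\ge G(t)$.

Thus $G$ is nondecreasing and absolutely continuous, with $(b-a)G'\le\underline f$ almost everywhere. Taking $r=t$ gives $G\le A/b$, and $\kappa_T\ge1$ gives $G\ge1-B/(1-a)$. Since $A(-\infty)=B(\infty)=0$, the function $G$ is a distribution function. For almost every $\mathbf x$, the first two inequalities of (5) hold at all rationals, and hence everywhere by continuity. The third follows from Fubini's theorem.

Finally, under $H_T$ the function

$$
G(t)=\frac{\mathrm{Leb}\{\tau\in\Delta:Q_{y|\mathbf x}(\tau)\le t\}}{b-a}=0\vee\left(\frac{F(t|\mathbf x)-a}{b-a}\wedge1\right)
$$

depends only on $\mathbf z$, by its first expression. Its second expression shows that it satisfies (5). ∎

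**Lemma 2.** *A window law with center $w(\mathbf z)$ is a total variation limit of laws in $H_T$. If $w$ is affine and involves at most $s$ coordinates, these laws can be taken in $\mathcal L_s$.*

*Proof.* Mix the conditional law with $\mathrm{Unif}[w-\eta,w+\eta]$, giving the latter weight $\epsilon$. On the window, the new distribution function increases linearly from $(1-\epsilon)a<a$ to $(1-\epsilon)b+\epsilon>b$. Its quantiles on $\Delta$ therefore equal $w(\mathbf z)$ plus a function of $\tau$ alone. Let $\epsilon\to0$. ∎

### 5.2 Proof of Proposition 1

The two levels in (3) differ by $a(1-u)+(1-b)u$. Hence $\delta^*\ge\{a\wedge(1-b)\}/\sup f>0$.

Fix $\mathbf z$. If $\mu$ is essentially unbounded given $\mathbf z$, then $A\equiv0$ or $B\equiv0$, so $\kappa_T=0$. Otherwise, translate so that its essential infimum and supremum are $0$ and $\delta$. Then $A(r)=F(r-\delta)$ and $B(t)=1-F(t)$. Log-concavity gives $\underline f(y)\ge f(y)\wedge f(y-\delta)$. Since $b-a\le b\wedge(1-a)$,

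$$
\kappa_T\ge\int\left\{\frac{f(y-\delta)}b\wedge\frac{f(y)}{1-a}\right\}dy
=\inf_t\left\{\frac{F(t-\delta)}b+\frac{1-F(t)}{1-a}\right\}. \tag{7}
$$

The equality holds because $f(y-\delta)/f(y)$ is nondecreasing. Taking $r=t$ in (2) shows that $\kappa_T$ equals the right side of (7).

This right side is below one exactly when there are $t$ and $u\in(0,1)$ with $F(t-\delta)<bu$ and $F(t)>a+(1-a)u$. Such a pair exists exactly when $\delta>\delta^*$. ∎

### 5.3 Proofs of Theorem 2 and Corollary 1

Condition 1 implies $H_T=\bigcap_{j\in T}H_{\{j\}}$. Indeed, under the product of the marginals, a bounded function that is unchanged by averaging over each $x_j$, $j\in T$, is unchanged by averaging over $\mathbf x_T$. Apply this to $\arctan Q_{y|\mathbf x}(\tau)$. Condition 2 makes Theorem 1 applicable to every $T\subseteq J$.

For part (i), take $\omega=|\hat S\cap T|/(|\hat S|\vee1)$. Under $H_T$ its expectation is at most the FDR, so Theorem 1(i) gives the constraint for each hidden $T$.

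For part (ii), apply the test of Theorem 1(ii) at level $1/n$ to every $T\subseteq J$. Let $\hat{\mathcal H}$ be the family of sets not rejected. With probability $q/(q+1/n)$, return a draw from $\pi_{\hat{\mathcal H}}$. Otherwise return $\emptyset$. The set $J\setminus\mathcal M$ belongs to $\hat{\mathcal H}$ with probability at least $1-1/n$. On that event, the draw has conditional expected false discovery proportion at most $q$. Thus

$$
\mathrm{FDR}\le\frac q{q+1/n}\left(q+\frac1n\right)=q . \tag{8}
$$

By Theorem 1, each hidden set is rejected with probability at most $1/n$, and each other set is rejected with probability tending to one. Hence $\mathbb P\{\hat{\mathcal H}=\mathcal H(P)\}\to1$, which proves the theorem.

In Corollary 1, Proposition 1 shows that $T\subseteq J$ is hidden exactly when $|T\cap\mathcal M|\le m$. Since $m\ge1$, part (i) follows.

For part (ii), let $T$ be the union of $J\setminus\mathcal M$ and a uniformly chosen $m$-subset of $\mathcal M$. For every nonempty $S$, the average of $|S\cap T|/|S|$ is at least $m/k$. Theorem 2(i) therefore gives $\mathbb P(\hat S\ne\emptyset)\le qk/m$, which bounds the power.

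To attain the bound, let $S(\mathcal H)$ be the union of the minimal sets outside $\mathcal H$, or $J$ if there are none. Let $\pi_{\mathcal H}$ put the largest feasible probability on $S(\mathcal H)$ and the rest on $\emptyset$. If $m<k$, this selects $\mathcal M$ with probability $1\wedge(qk/m)$. If $m=k$, it selects $J$ with probability $q$. Apply Theorem 2(ii). ∎

### 5.4 Proofs of Theorem 3 and Corollary 2

We use the one-sided Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990). For $N$ independent observations from $F$, each of $\sup(\hat F-F)$ and $\sup(F-\hat F)$ exceeds $h$ with probability at most $e^{-2Nh^2}$, provided this bound is at most $1/2$. In parts (i) and (ii), we condition on the first stage.

*Part (i).* Let $F_\pm$ be the population versions of $\hat F_\pm$. Under $H_T$, take $G_{\mathbf z}$ from Lemma 1 and put $\bar G(t)=\mathbb E\,G_{\mathbf z}(t+\hat\mu_T)$. The variable $u$ is standard normal and independent of $\mathbf z$. Hence (5) gives $F_+\ge b\bar G$ and $1-F_-\ge(1-a)(1-\bar G)$, so

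$$
\frac{F_+(t)}b+\frac{1-F_-(t)}{1-a}\ge1\qquad\text{for all }t .
$$

Rejection therefore requires $\sup(F_+-\hat F_+)>e_+$ or $\sup(\hat F_--F_-)>e_-$. Given the group memberships, each event has probability at most $1/(2n)$.

The Gaussian design satisfies Condition 1, so this argument applies to $T=S\setminus\mathcal M$. Thus $|S\setminus\mathcal M|\le d$ with probability at least $1-1/n$, and the calculation (8) proves validity.

*Part (ii).* Put $\rho=|\Sigma^{1/2}(\hat{\boldsymbol\beta}-\boldsymbol\beta)|_2$. The triangle inequality gives $|\hat V(T)^{1/2}-V(T)^{1/2}|\le\rho$. In particular, with probability tending to one, $\hat V(T)>0$ for all the sets in the statement. Projecting $\mathbf x^T(\boldsymbol\beta-\hat{\boldsymbol\beta})$ on $u$ gives

$$
y-\hat\mu_T=\lambda u+\zeta+\varepsilon,\qquad \lambda\ge V(T)^{1/2}-2\rho,\qquad \mathbb E\zeta^2\le\rho^2,
$$

where $u$, $\zeta$ and $\varepsilon$ are independent.

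When $1\le|S|\le\bar k$, normal tail bounds give

$$
(1-o(1))\sqrt{2\log(n/\bar k)}\le\nu\le\sqrt{2\log n}.
$$

By Condition 4, there is a fixed $\delta>\delta^*$ such that, with probability tending to one, $2\lambda\nu\ge\delta$ for all the sets in the statement. For these sets,

$$
F_+(t)\le F(t-\delta/2)+\rho\sup f,\qquad 1-F_-(t)\le1-F(t+\delta/2)+\rho\sup f .
$$

Since $\delta>\delta^*$, the right side of (7) is below one. Thus, at one fixed $t$ and for small $\rho$, the quantity $F_+(t)/b+\{1-F_-(t)\}/(1-a)$ is below one by a fixed margin.

Each group has expected size at least $|S|\log^2n/2$. By Chernoff's bound, both sizes exceed $|S|\log^2n/4$ except with probability $2\exp(-|S|\log^2n/16)$, and then $e_\pm=o(1)$. By Hoeffding's inequality, a given set fails to be rejected with probability at most $4\exp(-D|S|\log^2n)$, where $D>0$ is fixed. A union bound over at most $2^{|S|}$ sets proves part (ii).

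*Part (iii).* Write $\mathbf x^T\boldsymbol\beta=\mathbb E(\mathbf x^T\boldsymbol\beta|\mathbf z)+\theta$, where $\theta\sim N(0,V(T))$. Let $\tilde P$ be the law obtained by clipping $\theta$ to $[-\delta^*/2,\delta^*/2]$. By Proposition 1, $T$ is hidden under $\tilde P$. Samples from $P$ and $\tilde P$ can be coupled to agree unless some value is clipped, which has probability at most $2n\bar\Phi(\delta^*/(2\sqrt{V(T)}))$. Apply Theorem 1(i) to $\tilde P$. The final assertion follows from $n\bar\Phi(\sqrt{2\log n})\to0$.

*Corollary 2.* For $T\subseteq\mathcal M$ we have $V(T)=|T||\boldsymbol\beta|_2^2/k$. Singletons have $V(T)=o(1/\log n)$, so part (iii) gives the first claim.

Next take $T\subseteq\mathcal M$ of size $\lfloor k\{1\wedge((1-\epsilon)/c)\}\rfloor$. Then $\limsup8V(T)\log n\le(1-\epsilon)\delta^{*2}$. Part (iii), with $\omega=|\hat S\cap T|/(|\hat S|\vee1)$, gives

$$
\frac{|T|}{k}\,\mathbb P(\hat S=\mathcal M)\le q+o(1).
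$$

Letting $\epsilon\to0$ proves the upper bound.

For attainment, let $\tilde\beta_j$ be the first-half average of $x_{ij}y_i$. Bernstein's inequality and a union bound give $\max_j|\tilde\beta_j-\beta_j|\le D\sqrt{\log p/n}$ with probability tending to one, for an absolute constant $D$. Let $\hat{\boldsymbol\beta}$ retain the entries exceeding this bound in magnitude, and let $S$ be its support.

Since $k\log p\log n=o(n)$, we have $\mathbb P(S=\mathcal M)\to1$, and Condition 4 holds with $\bar k=k$. Part (ii) and $\log k=o(\log n)$ give $d/k\le(1\wedge c^{-1})+o_P(1)$. Step 3 therefore attains the bound. ∎

### 5.5 Proof of Theorem 4

Take $\delta_0$ and $G=N(m_0,\sigma^2)$ from Lemma 3. Choose $\delta<\delta_0$ with $\limsup8|\boldsymbol\beta_T|_2^2\log n<\delta^2$. Let $\theta$ be $\mathbf x_T^T\boldsymbol\beta_T$ clipped to $[-\delta/2,\delta/2]$, and put $y'=y-\mathbf x_{-T}^T\boldsymbol\beta_{-T}$. Let $\tilde P$ be the law under which $y'=\theta+\varepsilon$. As in Theorem 3(iii), $\mathrm{TV}(P^n,\tilde P^n)\to0$.

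We approximate $\tilde P^n$ by a mixture of null laws, using the usual second-moment method for sparse regression (see Verzelen, 2012). Put $s'=\lfloor s/2\rfloor$. Form $s'$ disjoint blocks of inactive coordinates, each of size $N=\lfloor(p-k)/s'\rfloor$. Let $U$ contain one uniformly chosen coordinate from each block, and set

$$
W_U=m_0+\frac{\sigma}{\sqrt{s'}}\sum_{j\in U}x_j\sim G .
$$

Let $P_U$ give $y'$ the conditional density $K(\cdot|\theta,W_U)$ of Lemma 4. This is a window law with affine center $\mathbf x_{-T}^T\boldsymbol\beta_{-T}+W_U$. The center involves at most $k+s'\le s$ coordinates, none of them in $T$. By Lemma 2,

$$
\mathbb E_{P_U}\,\omega\le\sup_{H_T\cap\mathcal L_s}\mathbb E\,\omega .
$$

The likelihood ratio of $P_U$ to $\tilde P$ is $\ell_U=K(y'|\theta,W_U)/\phi(y'-\theta)$. Under $\tilde P$, the pair $(\theta,y')$ is independent of the inactive coordinates. Lemma 4 gives $\mathbb E(\ell_U|\theta,y')=1$ and $\mathbb E\ell_U^2\le D$.

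For two supports $U$ and $U'$, the variables $W_U$ and $W_{U'}$ are jointly normal with correlation $\varrho=|U\cap U'|/s'$. Conditionally on $(\theta,y')$, expand the likelihood ratio in Hermite polynomials of $(W_U-m_0)/\sigma$. In the cross moment, the squared coefficient of degree $l\ge1$ is multiplied by $\varrho^l\le\varrho$. Hence $\mathbb E\ell_U\ell_{U'}\le1+D\varrho$.

For independent supports, $|U\cap U'|$ is binomial with parameters $s'$ and $1/N$. Therefore

$$
1+\chi^2\big(\mathbb E_UP_U^n\,\big\|\,\tilde P^n\big)\le\mathbb E\exp\left(\frac{Dn|U\cap U'|}{s'}\right)\le\exp\left(\frac{s'}N e^{Dn/s'}\right).
$$

We have $s'\ge s/3$, and eventually $N\ge p/s$. The last exponent is thus at most $\exp\{3Dn/s-\log(p/s^2)\}$. This tends to zero because $n/s\ge1$ and $s\log(p/s^2)/n\to\infty$. The mixture is therefore within $o(1)$ of $P^n$ in total variation, which proves the inequality.

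The impossibility claims in Corollary 2 used only sets $T\subseteq\mathcal M$ with $\limsup8V(T)\log n<\delta^{*2}$. They carry over when $\delta_0=\delta^*$, and Algorithm 1 remains valid on $\mathcal L_s\subset\mathcal P$. ∎

**Lemma 3.** *There are $\delta_0>0$ and a normal law $G$ with variance $\sigma^2<1$ that is a core of $\Phi(\cdot-\theta)$ for all $|\theta|\le\delta_0/2$. If $C(\Delta)\le1$, one can take $\delta_0=\delta^*$.*

*Proof.* For $G=N(m_0,\sigma^2)$ with $\sigma<1$, completing the square gives

$$
\sup_y\frac{g(y)}{\phi(y-\theta)}=\frac1\sigma\exp\left\{\frac{(m_0-\theta)^2}{2(1-\sigma^2)}\right\}. \tag{9}
$$

Take $m_0=0$ and $b\vee(1-a)<\sigma<1$. For small $|\theta|$, the ratio (9) is at most $1/\{b\vee(1-a)\}$, which implies all of (5). This proves the first claim.

For the second, define $\Lambda_c(v)=\Phi^{-1}(c\Phi(v))$ for $0<c<1$, and put $R=\Phi/\phi$. Both $R(v)$ and $vR(v)$ are strictly increasing. Indeed, their derivatives are $\mathbb E(v-Z)_+/\phi(v)$ and $\mathbb E(v-Z)_+^2/\phi(v)$, where $Z\sim N(0,1)$. Since $\Lambda_c(v)<v$,

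$$
\Lambda_c'=\frac{R(\Lambda_c)}{R(v)}\in(0,1),\qquad
\frac{\Lambda_c''}{\Lambda_c'}=\frac{\Lambda_cR(\Lambda_c)-vR(v)}{R(v)}<0 .
$$

Thus $\Lambda_c$ is strictly concave. With $u=\Phi(v)$, the objective in (3) is $-\Lambda_{1-a}(-v)-\Lambda_b(v)$. It is strictly convex and diverges at both ends, so it has a unique minimizer $v_*$. At this point, $\Lambda_{1-a}'(-v_*)=\Lambda_b'(v_*)=\sigma_*<1$.

Let $G=N(t_*-\sigma_*v_*,\sigma_*^2)$. At $y=t_*+\sigma_*(v-v_*)$ we have $G(y)=\Phi(v)$. The tangent lines of the two concave functions give

$$
\Lambda_b(v)\le y-\delta^*,\qquad \Lambda_{1-a}(-v)\le-y .
$$

These imply the first two inequalities of (5) for every $\theta\in[0,\delta^*]$. The third follows from (9) and $C(\Delta)\le1$. Translate by $-\delta^*/2$. ∎

**Lemma 4.** *Take $G$ and $\delta_0$ from Lemma 3, and let $0<\delta<\delta_0$. There are $\eta>0$, $D<\infty$ and densities $K(\cdot|\theta,w)$, for $|\theta|\le\delta/2$, that have the window form with center $w$ and half-width $\eta$, and satisfy*

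$$
\int K(y|\theta,w)g(w)\,dw=\phi(y-\theta)\ \text{ a.e.},\qquad
\iint\frac{K(y|\theta,w)^2}{\phi(y-\theta)}\,g(w)\,dw\,dy\le D .
$$

*Proof.* Put $\eta=(\delta_0-\delta)/4$. For $|h|\le2\eta$ and $|\theta|\le\delta/2$, the translate $G(\cdot+h)$ is a core of $\Phi(\cdot-\theta)$. Since (5) is preserved by averaging, so is $G_\eta=G*\mathrm{Unif}[-\eta,\eta]$.

It follows that $\Phi(\cdot-\theta)-(b-a)G_\eta$ is nondecreasing. Write it as $aL_\theta+(1-b)U_\theta$, where the distribution function $L_\theta$ describes its lowest mass $a$ and $U_\theta$ describes the rest. From (5),

$$
L_\theta(y)\ge1\wedge\frac{\Phi(y-\delta/2)}b,\qquad 1-U_\theta(y)\ge1\wedge\frac{\bar\Phi(y+\delta/2)}{1-a}.
$$

Hence $L_\theta(w-\eta)\ge\Gamma(G(w))$, where

$$
\Gamma(v)=1\wedge\frac{\Phi(G^{-1}(v)-\eta-\delta/2)}{b}.
$$

This function is continuous and equals one near $v=1$. The core property with $h=2\eta$ gives $\Gamma(v)\ge G(G^{-1}(v)+\eta)>v$ on $(0,1)$. Also, $\log\Gamma(v)/\log v\to\sigma^2<1$ as $v\to0$. These endpoint properties, together with compactness in between, show that for small $\epsilon>0$,

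$$
\Gamma(v)\ge\gamma(v):=1\wedge\{(1+\epsilon)v^{1-\epsilon}\}\qquad\text{on }(0,1).
$$

The reflected argument, with $\epsilon$ reduced if necessary, gives $1-U_\theta(w+\eta)\ge\gamma(1-G(w))$.

With the copula density $c$ of Lemma 5, define

$$
\begin{aligned}
K(y|\theta,w)={}&aL_\theta'(y)\,c\big(L_\theta(y),G(w)\big)+\frac{b-a}{2\eta}\mathbf 1(|y-w|\le\eta)\\
&+(1-b)U_\theta'(y)\,c\big(1-U_\theta(y),1-G(w)\big).
\end{aligned}
$$

The three terms are supported below, on and above the window, and their masses are $a$, $b-a$ and $1-b$. Integrating against $g(w)\,dw$ gives $aL_\theta'+(b-a)G_\eta'+(1-b)U_\theta'=\phi(\cdot-\theta)$.

The supports are disjoint, so the second moment is a sum of three contributions. Since $aL_\theta'$ and $(1-b)U_\theta'$ are at most $\phi(\cdot-\theta)$, each outer term contributes at most $\iint c^2$. The middle term contributes at most a constant times

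$$
\int g(w)\exp\{(|w|+\eta+\delta/2)^2/2\}\,dw,
$$

which is finite because $\sigma<1$. ∎

**Lemma 5.** *Let $0<\epsilon<1$ and $\gamma(v)=1\wedge\{(1+\epsilon)v^{1-\epsilon}\}$. There is a square-integrable density $c$ on $(0,1)^2$ with uniform marginals that vanishes unless $u<\gamma(v)$.*

*Proof.* We use the form of the maximum entropy coupling of ordered variables (Butucea et al., 2018), and verify its properties directly. Let $v_0<1$ be the first point at which $\gamma=1$. Put $h(v)=1/\{\gamma(v)-v\}$ and $H(v)=\int_0^vh$. Since $\gamma(v)-v\ge\epsilon v^{1-\epsilon}$ on $(0,v_0]$, the function $H$ is finite on $[0,1)$. Since $h(v)=1/(1-v)$ beyond $v_0$, we have $H(1)=\infty$. Define

$$
c(u,v)=h(v)\exp\{H(\gamma^{-1}(u))-H(v)\}\,\mathbf 1\{u<\gamma(v)\}.
$$

Its integral over $v$ is one because $H(1)=\infty$. Its integral over $u$ is

$$
h(v)e^{-H(v)}\int_0^v\gamma'(t)e^{H(t)}\,dt=1,
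$$

because $\gamma'e^H$ is the derivative of $\{\gamma(t)-t\}e^{H(t)}$.

Finally, $c(u,v)\le h(v)$ for $v\le v_0$, and $c(u,v)\le1/(1-v_0)$ for $v>v_0$. Therefore

$$
\iint c^2\le\int_0^1\sup_uc(u,v)\,dv\le H(v_0)+1<\infty .\qquad∎
$$

## References

Bradic, J., Fan, J. and Zhu, Y. (2022). Testability of high-dimensional linear models with nonsparse structures. *Ann. Statist.* 50.

Butucea, C., Delmas, J.-F., Dutfoy, A. and Fischer, R. (2018). Maximum entropy distribution of order statistics with given marginals. *Bernoulli* 24.

Candès, E., Fan, Y., Janson, L. and Lv, J. (2018). Panning for gold: model-X knockoffs for high dimensional controlled variable selection. *J. R. Stat. Soc. B* 80.

Finner, H. and Roters, M. (2001). On the false discovery rate and expected type I errors. *Biom. J.* 43.

Goeman, J. J. and Solari, A. (2011). Multiple testing for exploratory research. *Statist. Sci.* 26.

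Jacobson, T., Ham, D. and Sherwood, B. (2026). Global inference for high dimensional quantile regression with heterogeneity. arXiv:2610.14347.

Larsson, M., Ruf, J. and Ramdas, A. (2026). A complete characterization of testable hypotheses. arXiv:2601.05217.

Lee, S. K., Zhang, T., Hong, H. G. and Weng, H. (2025). StaRQR-K: False discovery rate controlled regional quantile regression. arXiv:2511.21562.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18.

Medarametla, D. and Candès, E. (2021). Distribution-free conditional median inference. *Electron. J. Stat.* 15.

Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.* 48.

Verzelen, N. (2012). Minimax risks for sparse regressions: ultra-high dimensional phenomenons. *Electron. J. Stat.* 6.

Xu, Z., Solari, A., Fischer, L., de Heide, R., Ramdas, A. and Goeman, J. (2025). Bringing closure to false discovery rate control: a general principle for multiple testing. arXiv preprint.

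Zhang, L. and Janson, L. (2020). Floodgate: inference for model-free variable importance. arXiv:2007.01283.
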